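\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title[Missing sums of determinantal point processes]
{Missing sums of stationary determinantal point processes on $\mathbb{Z}$}
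\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\X$ be a non-trivial stationary determinantal point process on $\Z$ with symbol $f:\T\to[0,1]$, and let $q_m$ be the probability that $m$ is not a sum of two distinct elements of $\X\cap\N$. We prove that $m^{-1}\log q_m$ has a limit for every such $f$, and that the limit is finite if and only if $\log(1-f)$ is integrable on some set of measure $1/2$. For the discrete sine process of density $\sigma$ there is a transition at $\sigma=1/2$. The limit equals $-\frac{\sigma}{2}-\frac{1-2\sigma}{4}\log(1-2\sigma)$ when $\sigma\le 1/2$, whereas $\log q_m\sim\frac{m^2}{4}\log\sin\pi\sigma$ when $\sigma>1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Write $\T=\R/\Z$ and $\N=\{0,1,2,\dots\}$. Throughout the paper, $f:\T\to[0,1]$ is a Borel function with
\[
\sigma:=\int_\T f(t)\,dt\in(0,1),
\]
and $\X$ is the stationary determinantal point process on $\Z$ with symbol $f$, see Lyons and Steif \cite{LS}. Its law is given by
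\[
\PP(S\subset\X)=\det\big(\widehat f(j-k)\big)_{j,k\in S}\qquad(S\subset\Z\text{ finite}),
\]
where $\widehat f(k)=\int_\T f(t)e^{-2\pi ikt}dt$. The constant symbol $f=\sigma$ gives the Bernoulli set of density $\sigma$. The symbol $f=\one_{[-\sigma/2,\sigma/2]}$ gives the \emph{discrete sine process} of density $\sigma$.

Fan, Fan and Qiu \cite{FFQ} studied $\X$ and $\X_+:=\X\cap\N$ as sets of integers. They proved that, almost surely, $\X_+$ has arbitrarily long gaps and $\X+\X=\Z$. The second result relies on the infinitely many ways of writing an integer as a sum of two integers. In $\N$ there are only finitely many, so $\X_++\X_+$ can miss an integer. We ask: \emph{how likely is it that a large integer is missed?}

For $m\ge1$, set
\[
r(m):=\#\{(a,b)\in\X_+^2:\ a<b,\ a+b=m\},\qquad q_m:=\PP(r(m)=0).
\]
For odd $m$, $q_m$ is the probability that $m\notin\X_++\X_+$. For even $m$ we ignore the representation $m/2+m/2$. This does not matter for the study of the largest missing sum
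$\g:=\sup\big(\N\setminus(\X_++\X_+)\big)$, because
\begin{equation}\label{tail}
q_{m'}\le\PP(\g\ge m)\le\sum_{k\ge m}q_k,
\end{equation}
where $m'$ is the odd element of $\{m,m+1\}$.

For the Bernoulli set, $r(m)$ is binomial and $q_m=(1-\sigma^2)^{\lceil m/2\rceil}$. Our first result (Theorem \ref{thm-law}) says that for every $f$, $r(m)$ has the law of a sum of $\lceil m/2\rceil$ independent Bernoulli variables, and that the empirical distribution of their parameters converges to a probability measure $\rho_f$ on $[0,1]$.

The main result (Theorem \ref{thm-main}) is that, with no regularity assumption on $f$,
\begin{equation}\label{def-I}
\lim_{m\to\infty}\frac{\log q_m}{m}=-I(f),\qquad
I(f):=\frac12\int_{[0,1]}\log\frac1{1-\lambda}\,d\rho_f(\lambda)\in(0,\infty],
\end{equation}
and that
\begin{equation}\label{half-szego}
I(f)<\infty\iff\log(1-f)\text{ is integrable on some set of measure }1/2 .
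\end{equation}
By Szeg\H{o}'s theorem, the probability of a long gap in $\X$ has a finite exponential rate if and only if $\log(1-f)$ is integrable on the whole circle. For a missing sum, half of the circle is enough. In particular, if $f=\one_A$, then $I(f)$ is finite exactly when $|A|\le1/2$, whatever the shape of $A$.

For the discrete sine process we find the constants on both sides of this threshold (Theorems \ref{thm-sine} and \ref{thm-dense}):
\begin{equation}\label{sine-summary}
\log q_m=
\begin{cases}
-\Big(\dfrac\sigma2+\dfrac{1-2\sigma}4\log(1-2\sigma)\Big)m+o(m)&\text{if }\sigma<1/2,\\[3mm]
-\dfrac m4+o(m)&\text{if }\sigma=1/2,\\[3mm]
\dfrac{m^2}4\log\sin\pi\sigma+O(m\log m)&\text{if }\sigma>1/2 .
\end{cases}
\end{equation}
By \eqref{tail}, both \eqref{def-I} and \eqref{sine-summary} remain true with $\PP(\g\ge m)$ in place of $q_m$. The first two constants come from an exact formula on cyclic groups (Proposition \ref{prop-cyclic}). For the analogue of the sine process with $p\le(L+1)/2$ points in $\Z/L\Z$, the non-zero Bernoulli parameters are the positive terms of the progression $(2p-3)/L,\ (2p-7)/L,\ \dots$

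The closest earlier works are the capacity inequalities for stable polynomials \cite{Gurvits,AO,SV}, which determine probabilities such as $q_m$ up to a factor $e^{O(m)}$, and the solution of the one-dimensional Gutzwiller wave function by Metzner and Vollhardt \cite{MV}. Our formula for $\rho_f$ in the sine case is equivalent to a formula of theirs. These connections are described in \S\ref{sec-remarks}. The main difficulty is the lower bound on $q_m$ in \eqref{def-I}. It does not follow from the convergence to $\rho_f$, since a single parameter very close to $1$ could change the rate.

\section{The law of the representation function}

\subsection{A sum of independent variables}

\begin{theorem}\label{thm-law}
Let $n=\lceil m/2\rceil$. There are $\lambda_{m,1},\dots,\lambda_{m,n}\in[0,1]$ such that $r(m)$ has the law of a sum of independent Bernoulli variables with these parameters. As $m\to\infty$, the measures $n^{-1}\sum_j\delta_{\lambda_{m,j}}$ converge weakly to a probability measure $\rho_f$, which satisfies
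\begin{equation}\label{moments}
\int\lambda\,d\rho_f=\sigma^2,\qquad
\int\lambda(1-\lambda)\,d\rho_f=\sigma^2-2\sigma^2\int_\T f^2dt+\sum_{k\in\Z}|\widehat f(k)|^4 .
\end{equation}
\end{theorem}

The last expression is at least $\sigma^2(1-\sigma)^2$. So the variance of $r(m)$ grows linearly for every $f$, and $r(m)$ is asymptotically normal.

We use the following finite setting. Let $V$ be a set partitioned into $n$ pairs $e_j=\{a_j,b_j\}$, $0\le j<n$. A \emph{kernel} is a Hermitian matrix $K$ on $\C^V$ with $0\le K\le\Id$. Under $\PP_K$, let $X\subset V$ be the determinantal process with kernel $K$, so that
\begin{equation}\label{gen}
\E_K\prod_{i\in X}y_i=\det\big(\Id+(Y-\Id)K\big),\qquad Y=\diag(y_i).
\end{equation}
Put $N_j=|X\cap e_j|$. The pair $e_j$ is \emph{full} if $N_j=2$, and $R$ denotes the number of full pairs. For $0<z\le1$ and $h\in\R^n$, define
\[
Z_K(z):=\E_K\,z^R,\qquad
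\Psi_K(z,h):=\log\E_K\Big[z^R\exp\sum_jh_j(1-N_j)\Big].
\]
The function $\Psi_K$ is convex in $h$. The trace norm and the Hilbert--Schmidt norm of a matrix are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$. On $\C^V$ we have $\|\cdot\|_1\le\sqrt{2n}\,\|\cdot\|_2$.

Our main example is
\[
V_m=\{0,\dots,m\}\setminus\{m/2\},\quad a_j=j,\quad b_j=m-j,\quad
K_m=\big(\widehat f(x-y)\big)_{x,y\in V_m}.
\]
Here $n=\lceil m/2\rceil$ and $R=r(m)$, and we write $Z_m,\Psi_m$ for $Z_{K_m},\Psi_{K_m}$.

A polynomial is called \emph{stable} if it is identically zero or has no zero with all variables in the open upper half-plane. It is standard that $\det(B+\sum u_jB_j)$ is stable when $B$ is Hermitian and the $B_j$ are positive semi-definite, and that giving a real value to a variable preserves stability. We also use a theorem of Borcea and Br\"and\'en \cite[Theorem 1.1]{BB}: a linear operator $T$ on the polynomials of degree at most $d_j$ in each $u_j$ preserves stability if its symbol $T[\prod_j(u_j+w_j)^{d_j}]$ is stable in $(u,w)$. It applies to the following two operators, which act on one variable $u$ of degree at most $2$:
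\begin{align}
c_0+c_1u+c_2u^2&\longmapsto c_0+c_1u+zc_2u^2\qquad(0\le z\le1),\label{op1}\\
c_0+c_1u+c_2u^2&\longmapsto c_0-c_2.\label{op2}
\end{align}
Indeed, with $t=\sqrt{1-z}$, they send $(u+w)^2$ to $(w+(1+t)u)(w+(1-t)u)$ and to $w^2-1$ respectively.

\begin{lemma}\label{lem-stable}
Let $K$ be a kernel.
\begin{enumerate}
\item For $z_0,\dots,z_{n-1}\in[0,1]$, the polynomial $\E_K\prod_jz_j^{\one\{N_j=2\}}u_j^{N_j}$ is stable in $u$.
\item There are $\lambda_1,\dots,\lambda_n\in[0,1]$ such that $Z_K(z)=\prod_j(1-\lambda_j+\lambda_jz)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_j=K^{1/2}\one_{e_j}K^{1/2}$. By \eqref{gen}, $\E_K\prod u_j^{N_j}=\det(\Id-K+\sum u_jB_j)$. Applying \eqref{op1} in each variable gives (1).

For (2), write $K_S$ for the principal submatrix indexed by $S$, and apply \eqref{op2} in each variable $u_j$ to the stable polynomial
\[
\det\Big(s\,\Id+\sum_ju_jB_j\Big)=\sum_{S\subset V}\det(K_S)\,s^{2n-|S|}\prod_ju_j^{|S\cap e_j|}.
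\]
The result is
\[
\sum_{k=0}^n(-1)^k\,\E_K\binom Rk s^{2n-2k}=s^{2n}Z_K(1-s^{-2}).
\]
This polynomial is real, stable, monic and even, so it equals $\prod_j(s^2-\lambda_j)$ with $\lambda_j\ge0$. It is positive for $s>1$, so $\lambda_j\le1$.
\end{proof}

We call $\lambda_1,\dots,\lambda_n$ the \emph{parameters} of $K$.

\subsection{The limit measure}

We next control the dependence on the kernel.

\begin{lemma}\label{lem-reg}
Let $0<z<1$ and $\theta=1-\sqrt{1-z}$.
\begin{enumerate}
\item For kernels $K,K'$ and $h\in[0,M]^n$,
\[
|\Psi_K(z,h)-\Psi_{K'}(z,h)|\le e^M\theta^{-1}\|K-K'\|_1 .
\]
\item The function $K\mapsto\log Z_K(z)+\|K\|_2^2/(2\theta^2)$ is convex on the set of kernels.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=\sqrt{1-z}$, let $\epsilon_j$ be independent uniform signs, and put
\[
y_{a_j}=e^{-h_j}(1+t\epsilon_j),\qquad y_{b_j}=e^{-h_j}(1-t\epsilon_j),\qquad B_\epsilon=Y-\Id .
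\]
Averaging \eqref{gen} over the signs gives
\[
\E_K\big[z^Re^{-\sum h_jN_j}\big]=\E_\epsilon\det(\Id+B_\epsilon K).
\]
Each determinant is positive by \eqref{gen}. Since $\|B_\epsilon\|\le1-e^{-M}\theta$, the matrix $\Gamma=(\Id+B_\epsilon K)^{-1}B_\epsilon$ has operator norm at most $e^M/\theta$. The first two derivatives of $\log\det(\Id+B_\epsilon K)$ in a Hermitian direction $H$ are $\tr(\Gamma H)$ and $-\tr(\Gamma H\Gamma H)$. Their moduli are at most $\|\Gamma\|\|H\|_1$ and $\|\Gamma\|^2\|H\|_2^2$. So both assertions hold for each function $\log\det(\Id+B_\epsilon K)$, where we take $M=0$ for (2). Lipschitz bounds and convexity are preserved by the operation $\log\E_\epsilon\exp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-law}]
The first assertion is Lemma \ref{lem-stable}(2). Let $\X'$ be an independent copy of $\X$, and set
\[
A_\ell(z):=\E\,z^{|\X\cap\X'\cap[0,\ell)|}\qquad(0\le z\le1).
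\]
The pair $(\X,\X')$ is a determinantal process on two copies of $\Z$. It is therefore negatively associated \cite{Lyons}: decreasing functions of disjoint sets of sites have non-positive covariance. Hence $A_{\ell+\ell'}\le A_\ell A_{\ell'}$, and for $0<z<1$ we can define the finite number
\begin{equation}\label{fekete}
\Phi(z):=\lim_{\ell\to\infty}\frac{\log A_\ell(z)}\ell=\inf_{\ell\ge1}\frac{\log A_\ell(z)}\ell .
\end{equation}

Let $\ell\le n$. Cut $\{0,\dots,n-1\}$ into $\lfloor n/\ell\rfloor$ blocks of $\ell$ consecutive indices and at most one shorter block. Each block gives two intervals in $V_m$, one formed by the $a_j$ and one by the $b_j$. Let $K_m^{(\ell)}$ be the kernel obtained from $K_m$ by setting to zero the entries between different intervals. On the diagonal $x-y=d$, at most $4n\min(1,|d|/\ell)$ entries are changed. Thus
\begin{equation}\label{blocks}
\|K_m-K_m^{(\ell)}\|_1\le3n\varepsilon_\ell,\qquad
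\varepsilon_\ell^2:=\sum_{d\in\Z}\min(1,|d|/\ell)\,|\widehat f(d)|^2,
\end{equation}
and $\varepsilon_\ell\to0$. Under $K_m^{(\ell)}$ the intervals are independent. Reversing an interval transposes its Toeplitz matrix, which leaves the process unchanged. So the number of full pairs in a complete block has generating function $A_\ell$. Lemma \ref{lem-reg}(1) now gives
\[
\big|\log Z_m(z)-\lfloor n/\ell\rfloor\log A_\ell(z)\big|\le3n\varepsilon_\ell/\theta+\ell\log(1/z).
\]
It follows that $n^{-1}\log Z_m(z)\to\Phi(z)$. Every weak limit point $\rho$ of the empirical measures then satisfies
\begin{equation}\label{Phi}
\Phi(z)=\int\log(1-\lambda+\lambda z)\,d\rho(\lambda)\qquad(0<z<1).
\end{equation}
Expanding in powers of $1-z$ shows that \eqref{Phi} determines the moments of $\rho$. This proves the convergence.

Lemma \ref{lem-stable}(2) also applies to $A_\ell$, and by \eqref{fekete} its parameters have the same limit $\rho_f$. The two integrals in \eqref{moments} are therefore the limits of the mean and the variance of $|\X\cap\X'\cap[0,\ell)|$, divided by $\ell$. These limits are $\sigma^2$ and
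\[
\sigma^2-\sigma^4+\sum_{d\ne0}\big((\sigma^2-|\widehat f(d)|^2)^2-\sigma^4\big).
\]
Parseval's identity gives \eqref{moments}.
\end{proof}

\subsection{Some remarks}\label{sec-remarks}

Several lines of earlier work are related to our problem.

\begin{itemize}
\item Representation functions of independent random sets go back to Erd\H{o}s and R\'enyi \cite{ER}. Missing sums of Bernoulli sets are studied in \cite{MO,LMO,Chu,NV}. There the probability of one missing sum is elementary, and the work concerns several missing sums at once.

\item The number of points of a determinantal process in a finite set is a sum of independent Bernoulli variables \cite[Theorem 7]{HKPV}. Lemma \ref{lem-stable}(2) is an analogue for a quadratic statistic. It is a short consequence of \cite{BB}, in the spirit of the Heilmann--Lieb theorem on matchings \cite{HL}.

\item For the sine process, the law of $(\X,\X')$ weighted by $z^{|\X\cap\X'|}$ corresponds to the Gutzwiller wave function. For $\sigma\le1/2$, Metzner and Vollhardt \cite{MV} found by a diagrammatic expansion that its density of doubly occupied sites is
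\[
\frac z{2(1-z)^2}\Big(\log\frac1{1-2\sigma(1-z)}-2\sigma(1-z)\Big).
\]
This is $z\Phi'(z)$ for the measure in Theorem \ref{thm-sine}. Our proof of Proposition \ref{prop-cyclic} adapts their idea of combining a scaling property with the symmetry between particles and holes.

\item The measure $\rho_f$ is analogous to the matching measure of a convergent sequence of graphs, and $q_m$ to the number of perfect matchings. Ab\'ert, Csikv\'ari, Frenkel and Kun \cite{ACFK} showed that the matching measures converge, while the growth rate of the number of perfect matchings need not converge. Theorem \ref{thm-main} excludes such behaviour here. Its proof starts from the capacity method of Gurvits \cite{Gurvits}, see also \cite{AO,SV}. We use this method with an additional weight $z^R$, so that the loss per pair tends to zero with $z$.
\end{itemize}

\section{The probability of a missing sum}

Recall the definition \eqref{def-I} of $I(f)$, and put
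\[
J(f):=\inf_{|E|=1/2}\int_E\log\frac1{1-f(t)}\,dt\in[0,\infty],
\]
where $E$ runs over the Borel subsets of $\T$ of measure $1/2$.

\begin{theorem}\label{thm-main}
For every Borel function $f:\T\to[0,1]$ with $0<\sigma<1$,
\begin{equation}\label{main-limit}
\lim_{m\to\infty}\frac{\log q_m}m=\lim_{m\to\infty}\frac{\log\PP(\g\ge m)}m=-I(f).
\end{equation}
Moreover $I(f)\ge\sigma^2/2$ and
\begin{equation}\label{IJ}
J(f)-\log2\le I(f)\le J(f)+\tfrac12\log2 .
\end{equation}
In particular, the equivalence \eqref{half-szego} holds.
\end{theorem}

Set $\Phi(0):=\lim_{z\downarrow0}\Phi(z)$, which equals $-2I(f)$ by \eqref{Phi} and monotone convergence. The upper bound on $q_m$ will follow from $q_m\le Z_m(z)$. For the lower bound, Lemma \ref{lem-cap} reduces the problem to estimating $\Psi_m(z,h)$ from below, uniformly in the field $h\ge0$. We treat fields bounded by a constant $M$ and fields larger than $M$ separately, and then combine the two cases by submodularity.

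\subsection{Two inequalities}

\begin{lemma}\label{lem-cap}
For any set $V$ partitioned into $n$ pairs, any kernel $K$ and any $0<z\le1$,
\[
\log\PP_K(R=0)\ge\inf_{h\in[0,\infty)^n}\Psi_K(z,h)-n\log(1+\sqrt z).
\]
\end{lemma}

\begin{proof}
For $0\le k\le n$, let
\[
\kappa_k:=\inf_{u\in(0,1]^n}\E_K\Big[\prod_{j<k}\one\{N_j\le1\}\prod_{j\ge k}z^{\one\{N_j=2\}}u_j^{N_j-1}\Big].
\]
Then $\log\kappa_0=\inf_{h\ge0}\Psi_K(z,h)$ and $\kappa_n=\PP_K(R=0)$. It suffices to show that $\kappa_k\le(1+\sqrt z)\kappa_{k+1}$.

Fix $u_j$ for $j>k$. For $i=0,1,2$, let $c_i$ be the expectation of $\one\{N_k=i\}$ times the factors with $j\ne k$ above. By Lemma \ref{lem-stable}(1), the real polynomial $c_0+c_1u+c_2u^2$ is stable, so $4c_0c_2\le c_1^2$. We have to prove that
\[
\inf_{0<u\le1}\big(c_0/u+c_1+zc_2u\big)\le(1+\sqrt z)(c_0+c_1).
\]
If $zc_2\le c_0$, take $u=1$ and use $zc_2\le\sqrt{zc_0c_2}\le\sqrt z\,c_1/2$. If $zc_2>c_0$, the infimum is $c_1+2\sqrt{zc_0c_2}\le(1+\sqrt z)c_1$.
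\end{proof}

\begin{lemma}\label{lem-mean}
Let $y_0,\dots,y_m\in(0,1]$ have geometric mean $\gamma$. Then
\[
\log\E\prod_{i\in\X\cap[0,m]}y_i\ge(m+1)\int_\T\log(1-f+\gamma f)\,dt .
\]
\end{lemma}

\begin{proof}
Put $L=m+1$ and $v_t=L^{-1/2}(e^{-2\pi ijt})_{0\le j\le m}$. For each $t$, the vectors $v_{t+l/L}$, $0\le l<L$, form an orthonormal basis. So
\[
C_t:=\sum_{l=0}^{L-1}f(t+l/L)\,v_{t+l/L}v_{t+l/L}^*
\]
is a kernel, and $\int_\T C_t\,dt=(\widehat f(j-k))_{0\le j,k\le m}$.

By \cite[Theorem 7]{HKPV}, the process with kernel $C_t$ is obtained by keeping each eigenvector independently, with probability equal to its eigenvalue, and sampling from the projection onto the span of those kept. If $k$ vectors are kept, each site is occupied with probability $k/L$. By Jensen's inequality, the conditional expectation of $\prod_{i\in X}y_i$ is then at least $\gamma^k$. Hence
\[
\log\E_{C_t}\prod_{i\in X}y_i\ge\sum_{l=0}^{L-1}\log\big(1-(1-\gamma)f(t+l/L)\big).
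\]
By \eqref{gen}, the left side is $\log\det(\Id-DC_tD)$ with $D=\diag(\sqrt{1-y_i})$. This is a concave function of $C_t$. Integrating over $t$ and using Jensen's inequality again completes the proof.
\end{proof}

For $0<\gamma\le1$, define
\[
\Lambda(\gamma):=\int_\T\log(1-f+\gamma f)\,dt-\tfrac12\log\gamma,\qquad
\Lambda_*:=\inf_{0<\gamma\le1}\Lambda(\gamma).
\]
Let $M\ge0$ and $h\in[M,\infty)^n$. Apply Lemma \ref{lem-mean} with $y_i=e^{-h_j}$ for $i\in e_j$, and with $y_{m/2}=e^{-M}$ if $m$ is even. We obtain
\begin{equation}\label{Psi1-lower}
\Psi_m(1,h)\ge(m+1)\inf_{\gamma\le e^{-M}}\Lambda(\gamma)-M/2 .
\end{equation}
By Szeg\H{o}'s distribution theorem \cite{GS}, the empirical distribution of the eigenvalues of $K_m$ converges to the distribution of $f$. (By interlacing, deleting the site $m/2$ does not affect the limit.) Writing $M$ also for the constant vector $(M,\dots,M)$, we deduce from \eqref{gen} that, for fixed $M$,
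\begin{equation}\label{Psi1-const}
\Psi_m(1,M)=2n\Lambda(e^{-M})+o(n).
\end{equation}

\subsection{Bounded fields and large fields}

\begin{lemma}\label{lem-bounded}
For $0<z<1$ and $M>0$,
\[
\liminf_{m\to\infty}\ \inf_{h\in[0,M]^n}\frac{\Psi_m(z,h)}n\ge\Phi(0).
\]
\end{lemma}

\begin{proof}
Letting $z\downarrow0$ in \eqref{fekete} gives $A_\ell(0)\ge e^{\ell\Phi(0)}$. For the kernel $K_m^{(\ell)}$, the expectation defining $\Psi$ is a product over the blocks. When a block has no full pair, its weight is at least $1$. So a complete block contributes at least $A_\ell(0)$. The shorter block contributes at least $(ze^{-M})^\ell$. By \eqref{blocks} and Lemma \ref{lem-reg}(1),
\[
\Psi_m(z,h)\ge n\Phi(0)+\ell\log(ze^{-M})-3ne^M\varepsilon_\ell/\theta .
\]
Divide by $n$, let $m\to\infty$, and then let $\ell\to\infty$.
\end{proof}

For unbounded fields we cannot cut the kernel into blocks, and we use symmetry instead. Consider the group of unitary matrices generated by the cyclic shift $a_j\mapsto a_{j+1}$, $b_j\mapsto b_{j+1}$ (indices modulo $n$) and by the diagonal matrix equal to $1$ on the $a_j$ and to $-1$ on the $b_j$. Conjugating $K$ by an element of this group does not change $Z_K$. Let $\overline K$ be the average of these conjugates.

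Let $\Omega$ be the orthonormal basis of $\C^V$ formed by the $n$ discrete Fourier vectors on $(a_j)$ and the $n$ on $(b_j)$. The group acts on these vectors by distinct characters. Therefore $K\mapsto\overline K$ is the orthogonal projection, for $\|\cdot\|_2$, onto the algebra $\mathcal D$ of matrices that are diagonal in $\Omega$. Set
\[
\eta(K)^2:=\tr\big(\overline K-\overline K^2\big)=\tr(K-K^2)+\|K-\overline K\|_2^2 .
\]
This quantity is small when $K$ is close to a projection in $\mathcal D$.

\begin{lemma}\label{lem-tilt}
For $0<z<1$ there is a constant $C_z$, depending only on $z$, with the following property. Let $K$ be a kernel and $\psi(k)=\Psi_K(1,k)$. Then for all $k\in\R^n$,
\[
\Psi_K(z,k)-\Psi_K(z,0)\ge\psi(k)-C_z\big(\psi(k)-2\psi(k/2)+\eta(K)\sqrt n\big).
\]
\end{lemma}

\begin{proof}
Define the isometry $W:\C^V\to\C^V\oplus\C^V$ by $Wx=(K^{1/2}x,(\Id-K)^{1/2}x)$. The projection $\Pi=WW^*$ has upper left block $K$. Let $D$ be the diagonal matrix equal to $e^{-k_j}$ on the first copy of $e_j$ and to $1$ on the second copy of $V$. Let
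\[
\Pi'=D^{1/2}W(W^*DW)^{-1}W^*D^{1/2}
\]
be the projection onto the range of $D^{1/2}W$, and let $K'$ be its upper left block.

The process with kernel $\Pi$ gives a set $S$ of $2n$ sites the probability $|\det W_S|^2$, where $W_S$ consists of the rows indexed by $S$. For $\Pi'$ this probability is multiplied by $\det D_S/\det(W^*DW)$. It follows that $\det(W^*DW)=\E_Ke^{-\sum k_jN_j}$, and that $\PP_{K'}$ is $\PP_K$ weighted by $e^{-\sum k_jN_j}$ and normalized. Hence
\begin{equation}\label{tilt-split}
\Psi_K(z,k)=\psi(k)+\log Z_{K'}(z).
\end{equation}
Put $d=\|\Pi-\Pi'\|_2$ and $\eta=\eta(K)$. Since $1-x\le-\log x$,
\begin{equation}\label{fidelity}
d^2=2\tr(\Id-W^*\Pi'W)\le-2\log\frac{\det(W^*D^{1/2}W)^2}{\det(W^*DW)}=2\big(\psi(k)-2\psi(k/2)\big).
\end{equation}

We have $\|K'-\overline{K'}\|_2\le\|K'-\overline K\|_2\le d+\eta$. Applying Lemma \ref{lem-reg}(2) to the average that defines $\overline{K'}$ gives
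\begin{equation}\label{average}
\log Z_{K'}(z)\ge\log Z_{\overline{K'}}(z)-\frac{(d+\eta)^2}{2\theta^2}.
\end{equation}

Next we compare $\overline{K'}$ with $K$ in trace norm. View $\omega\in\Omega$ as a vector in the first copy of $\C^V$. The corresponding eigenvalues of $\overline K$ and $\overline{K'}$ are $p=\|\Pi\omega\|^2$ and $p'=\|\Pi'\omega\|^2$. With $d_\omega=\|(\Pi-\Pi')\omega\|$, we have $|p'-p|\le d_\omega^2+2d_\omega\sqrt p$. The complementary projections give the same bound with $\sqrt{1-p}$ in place of $\sqrt p$. So
\[
|p'-p|\le2d_\omega^2+\min(p,1-p)\le2d_\omega^2+2p(1-p).
\]
Summing over $\omega$ gives $\|\overline{K'}-\overline K\|_1\le2d^2+2\eta^2$. Also $\|\overline K-K\|_1\le\sqrt{2n}\,\eta$. By Lemma \ref{lem-reg}(1),
\[
\log Z_{\overline{K'}}(z)\ge\log Z_K(z)-\theta^{-1}\big(2d^2+2\eta^2+\sqrt{2n}\,\eta\big).
\]
Since $\eta\le\sqrt n$, the lemma follows from this inequality and \eqref{tilt-split}--\eqref{average}.
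\end{proof}

\begin{lemma}\label{lem-large}
Assume $\Lambda_*>-\infty$. For $0<z<1$ and $\delta>0$, there is $M>0$ such that for all large $m$,
\[
\Psi_m(z,M+k)\ge\Psi_m(z,M)-\delta n\qquad\text{for all }k\in[0,\infty)^n .
\]
\end{lemma}

\begin{proof}
Let $s=e^{-M}$, $\varphi_s(x)=sx/(1-x+sx)$ and $K=\varphi_s(K_m)$. By \eqref{gen}, $\PP_K$ is $\PP_{K_m}$ weighted by $s^{|X|}$ and normalized. Thus
\begin{align*}
\psi(k)&:=\Psi_K(1,k)=\Psi_m(1,M+k)-\Psi_m(1,M),\\
\chi(k)&:=\Psi_K(z,k)-\Psi_K(z,0)=\Psi_m(z,M+k)-\Psi_m(z,M).
\end{align*}
We claim that for each $\varepsilon>0$ one can choose $M$ so that, for all large $m$,
\begin{equation}\label{choice}
\eta(K)\le\varepsilon\sqrt n\qquad\text{and}\qquad\psi(k)\ge-\varepsilon n\quad\text{for all }k\in[0,\infty)^n .
\end{equation}

If the symbol is a trigonometric polynomial, $K_m$ differs from an element of $\mathcal D$ in a bounded number of bounded entries. Replacing $f$ by $\tilde f$ changes $K_m$ by at most $\sqrt{2n}\,\|f-\tilde f\|_{L^2}$ in Hilbert--Schmidt norm. So $\|K_m-\overline{K_m}\|_2=o(\sqrt n)$ for every $f$. A Lipschitz function acts on Hermitian matrices as a Lipschitz map for $\|\cdot\|_2$, and $\varphi_s(\overline{K_m})\in\mathcal D$. Hence $\|K-\overline K\|_2=o(\sqrt n)$ for fixed $s$. By Szeg\H{o}'s distribution theorem,
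\[
\lim_{m\to\infty}\frac{\eta(K)^2}n=2\int_\T\varphi_s(f)\big(1-\varphi_s(f)\big)\,dt .
\]
As $s\to0$, we have $\varphi_s(f)\to\one_{\{f=1\}}$ pointwise. So there is $s_0<1$ such that this limit is less than $\varepsilon^2$ for all $s\le s_0$. Since $\Lambda$ is bounded below, we can choose $s\le s_0$ with $\Lambda(s)\le\inf_{\gamma\le s_0}\Lambda(\gamma)+\varepsilon/4$. The second part of \eqref{choice} then follows from \eqref{Psi1-lower} and \eqref{Psi1-const}.

Now fix $k\ge0$ and put $a=\log(1/z)$. Since $z^n\le z^R\le1$, we have $\chi(k)\ge\psi(k)-an$. We may therefore assume $\psi(k)\le an$. For any integer $\nu\ge1$, telescoping gives
\[
\sum_{i=0}^{\nu-1}2^i\big(\psi(2^{-i}k)-2\psi(2^{-i-1}k)\big)=\psi(k)-2^\nu\psi(2^{-\nu}k)\le(a+2^\nu\varepsilon)n .
\]
Choose $i<\nu$ whose term is at most $(a+2^\nu\varepsilon)n/\nu$. The function $\chi$ is convex and $\chi(0)=0$. By Lemma \ref{lem-tilt} and \eqref{choice},
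\[
\chi(k)\ge2^i\chi(2^{-i}k)\ge-\Big((1+C_z)2^\nu\varepsilon+C_z\frac{a+2^\nu\varepsilon}\nu\Big)n .
\]
The last factor in parentheses is less than $\delta$ if we first take $\nu$ large and then $\varepsilon$ small. These choices depend only on $z$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
We first show that
\begin{equation}\label{LambdaJ}
-J(f)\le\Lambda_*\le-J(f)+\log2 .
\end{equation}
For the left inequality, use $1-f+\gamma f\ge1-f$ on $E$ and $1-f+\gamma f\ge\gamma$ off $E$. For the right one, choose $E$ of measure $1/2$ and $\mu\in[0,1]$ such that $1-f\ge\mu$ on $E$ and $1-f\le\mu$ off $E$. Take $\gamma=\max(\mu,\varepsilon)$ with $0<\varepsilon<1$. Then $1-f+\gamma f$ is at most $2\gamma$ off $E$ and at most $2\max(1-f,\varepsilon)$ on $E$. So
\[
\Lambda_*\le\log2+\int_E\log\max(1-f,\varepsilon)\,dt,
\]
and we let $\varepsilon\to0$.

Since $q_m\le Z_m(z)$ for $0<z<1$, we have $\limsup n^{-1}\log q_m\le\Phi(0)$. Since $R\ge\sum_j(N_j-1)$, we also have $\log Z_m(z)\le\Psi_m(1,\log(1/z))$, and \eqref{Psi1-const} gives $\Phi(z)\le2\Lambda(z)$. For a lower bound, use Lemma \ref{lem-cap} with $z=1$ and \eqref{Psi1-lower} with $M=0$. Altogether,
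\begin{equation}\label{sandwich}
2\Lambda_*-\log2\le\liminf_{m\to\infty}\frac{\log q_m}n\le\limsup_{m\to\infty}\frac{\log q_m}n\le\Phi(0)\le2\Lambda_* .
\end{equation}
With \eqref{LambdaJ}, this proves \eqref{IJ}. It also proves that $n^{-1}\log q_m\to\Phi(0)$ when $\Lambda_*=-\infty$.

Assume now that $\Lambda_*>-\infty$, and fix $0<z<1$. By Lemma \ref{lem-stable}(1), the polynomial $F(u)=\E_{K_m}[z^R\prod u_j^{N_j}]$ is stable. Let $i\ne j$ and give positive values to all variables except $u_j$. By stability, $\partial_iF/F$ has non-positive imaginary part when $u_j$ is in the upper half-plane near the positive axis. It is real on that axis, and hence non-increasing along it. This shows that $\partial_{h_i}\partial_{h_j}\Psi_m(z,h)\le0$ for $i\ne j$, that is, $\Psi_m(z,\cdot)$ is submodular. With $\wedge$ and $\vee$ taken coordinatewise, we get
\[
\Psi_m(z,h)\ge\Psi_m(z,h\wedge M)+\big(\Psi_m(z,h\vee M)-\Psi_m(z,M)\big).
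\]
Given $\delta>0$, take $M$ from Lemma \ref{lem-large}. By Lemmas \ref{lem-bounded} and \ref{lem-large}, for large $m$ the right side is at least $n(\Phi(0)-2\delta)$ for all $h\ge0$. Lemma \ref{lem-cap} yields
\[
\liminf_{m\to\infty}\frac{\log q_m}n\ge\Phi(0)-2\delta-\log(1+\sqrt z).
\]
Let $\delta\to0$ and $z\to0$. Together with \eqref{sandwich} and $n\sim m/2$, this gives $m^{-1}\log q_m\to-I(f)$.

Finally, $-\log(1-\lambda)\ge\lambda$ and \eqref{moments} give $I(f)\ge\sigma^2/2>0$. The assertion about $\g$ then follows from \eqref{tail}.
\end{proof}

\section{The discrete sine process}

In this section $f=\one_{[-\sigma/2,\sigma/2]}$.

\subsection{An exact formula}

\begin{theorem}\label{thm-sine}
For the discrete sine process of density $\sigma\in(0,1)$,
\[
\rho_f=(1-\sigma)\delta_0+\tfrac12\one_{[0,\,2\min(\sigma,1-\sigma)]}(\lambda)\,d\lambda+\max(2\sigma-1,0)\,\delta_1 .
\]
In particular, if $\sigma\le1/2$, then, with the convention $0\log0=0$,
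\[
\lim_{m\to\infty}\frac{\log q_m}m=-\frac\sigma2-\frac{1-2\sigma}4\log(1-2\sigma).
\]
\end{theorem}

The proof goes through cyclic groups. Let $D_p(t)=\sum_{k=0}^{p-1}e^{2\pi ikt}$. For $0\le p\le L$, let $\Y_{L,p}$ be the determinantal process on $\Z/L\Z$ with kernel $L^{-1}D_p((x-y)/L)$. This kernel is the projection onto $p$ consecutive frequencies, so $\Y_{L,p}$ has exactly $p$ points. Its complement is determinantal for the complementary projection. Shifting the frequencies conjugates a kernel by a diagonal unitary matrix and does not change the process. So the complement has the law of $\Y_{L,L-p}$.

\begin{proposition}\label{prop-cyclic}
Let $L\ge2p-1$ and $c\in\Z/L\Z$. Let $R$ be the number of two-element subsets $\{x,y\}$ of $\Y_{L,p}$ with $x+y=c$. Then for all $w\in\C$,
\[
\E(1-w)^R=\prod_{j=1}^{\lfloor p/2\rfloor}\Big(1-\frac{2p+1-4j}L\,w\Big).
\]
\end{proposition}

\begin{proof}
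Put $\varrho_p(t_1,\dots,t_k)=\det(D_p(t_i-t_j))_{i,j\le k}$. This function is invariant under a common translation of the variables and vanishes when two variables coincide. It is a trigonometric polynomial of degree at most $p-1$ in each variable. We have
\[
\E\binom Rk=\frac1{2^kk!\,L^{2k}}\sum_{x_1,\dots,x_k\in\Z/L\Z}
\varrho_p\Big(\frac{x_1}L,\frac{c-x_1}L,\dots,\frac{x_k}L,\frac{c-x_k}L\Big).
\]
The summand has degree at most $2p-2<L$ in each $x_i/L$. So its average over the grid equals its integral, and translation invariance gives
\[
\E\binom Rk=\frac1{2^kk!\,L^k}\int_{\T^k}\varrho_p(t_1,-t_1,\dots,t_k,-t_k)\,dt .
\]
Now take $c=0$ and let $\xi=\one\{0\in\Y_{L,p}\}$. The same argument, with an additional variable fixed at $0$, shows that $L^{k+1}\E[\xi\binom Rk]$ does not depend on $L\ge2p-1$. Since $(1-w)^{R+\xi}=(1-w\xi)(1-w)^R$, there are polynomials $P_p,Q_p$, independent of $L$, such that
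\[
\E(1-w)^R=P_p(w/L)\quad\text{for all }c,\qquad\E(1-w)^{R+\xi}=Q_p(w/L)\quad\text{for }c=0,
\]
whenever $L\ge2p-1$. Clearly $P_0=P_1=1$.

Choose $L=2p+1$ and $c=0$. These identities then apply both to $\Y_{L,p}$ and to its complement, which has $p+1$ points. The non-zero residues form $p$ pairs $\{x,-x\}$. If $R$ of them are full and $R'$ are empty, then $p=\xi+2R+(p-R-R')$. Hence
\[
R'=R+\xi,\qquad R'+(1-\xi)=R+1 .
\]
For the complement, $R'$ and $1-\xi$ play the roles of $R$ and $\xi$. The two equalities give
\[
P_{p+1}(u)=Q_p(u),\qquad Q_{p+1}(u)=\big(1-(2p+1)u\big)P_p(u).
\]
Thus $P_{p+2}(u)=(1-(2p+1)u)P_p(u)$ for all $p\ge0$, and the formula follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sine}]
Let $m$ be odd, $L=m+1=2n$ and $p=\lfloor\sigma L\rfloor$. Identify $\Z/L\Z$ with $V_m=\{0,\dots,m\}$. Then $x+y\equiv m \pmod L$ if and only if $x+y=m$. After conjugation by a diagonal unitary matrix, the kernel of $\Y_{L,p}$ is
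\[
K'_m(x,y)=\frac{\sin(\pi p(x-y)/L)}{L\sin(\pi(x-y)/L)},\qquad K'_m(x,x)=\frac pL .
\]
On each fixed diagonal $x-y=d$, its entries tend to $\widehat f(d)$. Moreover $\|K_m\|_2^2$ and $\|K'_m\|_2^2$ are at most $\sigma L$, and $\sum_d|\widehat f(d)|^2=\sigma$. So for each fixed $d_0$, the diagonals with $|d|>d_0$ contribute at most $L\sum_{|d|>d_0}|\widehat f(d)|^2+o(L)$ to either squared norm. It follows that $\|K_m-K'_m\|_2^2=o(L)$, and hence $\|K_m-K'_m\|_1=o(L)$. By Lemma \ref{lem-reg}(1), $n^{-1}\log Z_{K'_m}(z)\to\Phi(z)$. By \eqref{Phi}, the empirical distribution of the parameters of $K'_m$ converges to $\rho_f$.

If $\sigma\le1/2$, Proposition \ref{prop-cyclic} gives these parameters. The non-zero ones are spaced $4/L=2/n$ apart and asymptotically fill $[0,2\sigma]$. This yields the stated measure.

If $\sigma>1/2$, the number of full pairs is $p-n$ plus the number of full pairs of the complement. So there are $p-n$ parameters equal to $1$, and the other non-zero parameters are those of $\Y_{L,L-p}$. This again yields the stated measure.

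The last assertion follows from Theorem \ref{thm-main} and
\[
\frac14\int_0^{2\sigma}\log(1-\lambda)\,d\lambda=-\frac\sigma2-\frac{1-2\sigma}4\log(1-2\sigma).\qedhere
\]
\end{proof}

\subsection{Density larger than one half}

For $\sigma>1/2$, the measure $\rho_f$ has an atom at $1$, so $I(f)=\infty$. The decay then takes place on the scale $m^2$.

\begin{theorem}\label{thm-dense}
For the discrete sine process of fixed density $\sigma\in(1/2,1)$,
\[
\log q_m=\frac{m^2}4\log\sin\pi\sigma+O(m\log m)\qquad(m\to\infty).
\]
\end{theorem}

An odd integer $m$ is missed if $\X$ contains no even integer of $[0,m]$. We show that the probability of this event already gives the leading term. For a finite set $S\subset\Z$, put $\gap(S)=\PP(\X\cap S=\emptyset)$. The complement of $\X$ has symbol $1-f$, the indicator of an arc of length $\tau=1-\sigma$. So $\gap(S)$ is the Gram determinant of the functions $e^{2\pi ist}$, $s\in S$, in $L^2[-\tau/2,\tau/2]$. In particular it is positive.

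\begin{lemma}\label{lem-move}
Let $m\ge2$ and $S\subset\{0,\dots,m\}$, and let $x,x+1\in\{0,\dots,m\}\setminus S$. Then, for an absolute constant $C$,
\[
\big|\log\gap(S\cup\{x\})-\log\gap(S\cup\{x+1\})\big|\le C\log m .
\]
\end{lemma}

\begin{proof}
Let $PW$ be the Paley--Wiener space of functions $F(w)=\int_{-\tau/2}^{\tau/2}\phi(t)e^{2\pi iwt}dt$ with $\phi\in L^2$. It consists of the entire functions of exponential type at most $\pi\tau$ that are square integrable on $\R$. The ratio of the two Gram determinants below is the squared distance from $e^{2\pi ixt}$ to the span of the other exponentials. By duality,
\[
\frac{\gap(S\cup\{x\})}{\gap(S)}=\max\big\{|F(x)|^2:\ F\in PW,\ \|F\|_{L^2(\R)}=1,\ F|_S=0\big\}.
\]
Take an extremal $F$ and set
\[
G(w)=F(w-1)\prod_{s\in S}\frac{w-s}{w-1-s}.
\]
The poles are cancelled by zeros of $F(w-1)$, and the product is bounded at infinity. So $G\in PW$, and $G$ vanishes on $S$.

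On the line $\operatorname{Im}w=1$, the modulus of the product is at most
\[
\prod_{s\in S}\big(1+|w-1-s|^{-1}\big)\le m^{C_1}
\]
for an absolute constant $C_1$. By Plancherel's theorem, the $L^2$ norms of a function in $PW$ on this line and on $\R$ differ by a factor of at most $e^{\pi\tau}$. Hence $\|G\|_{L^2(\R)}\le e^{2\pi\tau}m^{C_1}$. On the other hand, for an absolute constant $C_2$,
\[
|F(x)|\le|G(x+1)|\prod_{s\in S}\big(1+|x+1-s|^{-1}\big)\le m^{C_2}|G(x+1)| .
\]
Using $G/\|G\|_{L^2(\R)}$ in the extremal problem at $x+1$ gives one of the two inequalities. The other follows by reflection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dense}]
Let $S_0=\{0,2,\dots,2n-2\}$. Since
\[
\frac{\sin(2\pi\tau d)}{2\pi d}=\frac12\,\widehat{\one}_{[-\tau,\tau]}(d),
\]
$\gap(S_0)$ is $2^{-n}$ times the $n\times n$ Toeplitz determinant of the indicator of an arc of length $2\tau<1$. By Widom's theorem \cite{Widom}, this determinant is asymptotic to $c_\tau n^{-1/4}(\sin\pi\tau)^{n^2}$ for some $c_\tau>0$.

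List the elements of $V_m$ as $x_0<\dots<x_{2n-1}$, so that $x_i\in\{i,i+1\}$. Consider the new pairs $e'_j=\{x_{2j},x_{2j+1}\}$, and let $S$ contain exactly one point of each. The point of $S$ in $e'_j$ lies in $[2j,2j+2]$. Moving the points to the left, in increasing order, turns $S$ into $S_0$ in at most $2n$ unit steps without collisions. By Lemma \ref{lem-move}, uniformly over such $S$,
\begin{equation}\label{transversal}
\log\gap(S)=n^2\log\sin\pi\sigma+O(m\log m).
\end{equation}

The original pairs are $e_i=\{x_i,x_{2n-1-i}\}$. The set $S=\{x_0,x_2,\dots,x_{2n-2}\}$ meets each of them, so $q_m\ge\gap(S)$. By \eqref{transversal}, this proves the lower bound.

For the upper bound, let $N'_j=|\X\cap e'_j|$. The law of $\X\cap V_m$ and the event $\{r(m)=0\}$ are invariant under $x\mapsto m-x$. Conditionally on this event, each site of $V_m$ is therefore occupied with probability at most $1/2$. So $\E[N'_j\mid r(m)=0]\le1$. Jensen's inequality for the conditional law gives
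\[
\E\exp\sum_jh_j(1-N'_j)\ge q_m\qquad\text{for all }h\in[0,\infty)^n .
\]
Apply Lemma \ref{lem-cap} with $z=1$ to the pairs $e'_j$. We obtain
\[
q_m\le2^n\,\PP(N'_j\le1\text{ for all }j)\le4^n\max_S\gap(S),
\]
where $S$ runs over the $2^n$ sets containing exactly one point of each $e'_j$. Since $n^2=m^2/4+O(m)$, the upper bound follows from \eqref{transversal}.
\end{proof}

\end{document}
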